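# The Price of Obliviousness in Differentially Private Data Analysis on Trusted Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is *obliviously differentially private* (ODP) if its output and its memory access pattern are jointly differentially private. Allen et al. introduced this notion to bring the accuracy of the global model to trusted processors. We prove unconditional lower bounds on its cost, with matching algorithms, for three counting problems.

In the first problem, $n$ records arrive one at a time. Each has a key and $\Theta(\log n)$ attribute bits, and a memory word has $\Theta(\log n)$ bits. At an unannounced moment, an analyst names $g$ keys and asks how many records with these keys have a given attribute. Suppose the error must be a small constant times $\sqrt g$, and the query cost and private memory are at most $M$, where $\mathrm{poly}(g,\log n)\le M\le n^{1/10}$. For constant $\epsilon$ and large enough $g$, the optimal amortized insertion cost is $\Theta(\log n/\log M)$. A trusted curator pays $O(1)$.

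The other two problems concern an $n\times d$ table, with $d\ge n$, that has not been preprocessed. Provided $n$ is large enough for the task, obliviousness costs a factor $\tilde\Theta(d/(\epsilon^2n))$ for estimating all column frequencies. For finding the most frequent column, it costs a factor $\tilde\Theta(\min\{n,d/(\epsilon^2n)\})$ over the instance-wise cost of successive elimination, which a trusted curator attains. All the lower bounds allow unlimited computation and arbitrary re-encoding of the data.

## 1 Introduction

Differential privacy (DP) [13] is most accurate in the global model, where a trusted curator holds the raw data. Allen, Ding, Kulkarni, Nori, Ohrimenko and Yekhanin [1] proposed to replace the curator by a trusted processor. The processor has a small private memory and keeps everything else, encrypted, on the data collector's machine. The collector sees which addresses are accessed, so the guarantee must cover the addresses together with the output. This requirement is called oblivious differential privacy.

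Allen et al. gave ODP algorithms for distinct elements, histograms and heavy hitters, with overheads of order $\log n$ or $\log n/\log\log n$. They proved no lower bounds, and there are two reasons to hope that overheads of this kind can always be removed. First, the access pattern only has to hide one record at a time. Second, the answers are noisy aggregates, so no single record ever has to be retrieved. Lower bounds for oblivious RAM rely on such retrievals. This leaves a basic question about the framework.

*Can a trusted processor match both the accuracy and the running time of a trusted curator? If not, how much slower must it be?*

We show that in general it cannot, and we determine the slowdown for three problems. Our contributions are as follows.

- **A tight superlinear bound for a growing database** (Theorems 4.1 and 4.2). Records of $\Theta(\log n)$ bits arrive one at a time, and words have $\Theta(\log n)$ bits. A query asks for a count over a cohort of $g$ keys, with error a small constant times $\sqrt g$. If the cohort size, query cost and private memory are polylogarithmic, then $n$ insertions cost $\Omega(n\log n/\log\log n)$ accesses. This holds for constant $\epsilon$ and $\delta\le1/100$, even if only one query is ever asked. The bound is attained when the polylogarithmic budgets are large enough. A curator needs $O(n)$ accesses.

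- **A polynomial bound for attribute frequencies** (Theorem 4.3). Consider a table of $n$ users and $d$ binary attributes, with $n=\tilde\Theta(\sqrt d)$ large enough, and fix constant $\epsilon$ and constant accuracy. A curator can release all $d$ frequencies after reading $\tilde O(d)$ entries. Without preprocessing, an ODP algorithm with $\delta\le1/(32n)$ must read $\tilde\Omega(d^{3/2})$ entries. Up to logarithmic factors, this is the whole table.

- **A polynomial bound for the heaviest hitter** (Theorem 4.4). In the same setting, the same gap appears on suitable instances when the output is just the name of the most frequent attribute. The answer is cheap to protect, but a fast search for it reveals too much.

The first bound is for an online problem. We do not prove a superlinear bound for the one-shot problems of [1]. The other two bounds need the table to be in a known layout, and they exceed the curator's cost but not the size of the table.

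The main technical step in the first bound uses privacy to show that a query must *avoid* the cells last accessed around the time its records arrived. A constant fraction of the information in the records must therefore have been moved elsewhere, and this must happen again at every time scale. The other two bounds come from a fingerprinting argument restricted to the entries that the algorithm is seen to read.

**Related work.** Larsen and Nielsen [19] proved a logarithmic lower bound for online oblivious RAM. They used the information transfer method of Pătraşcu and Demaine [22]. Our proof uses that method's tree, and a randomized form of its separators. Persiano and Yeo [23, 24] extended such bounds to differentially private access patterns, and theirs is the closest work to Theorem 4.1. See also [18, 21]. In those works a single operation can decide an answer, which a differentially private output forbids.

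Chan et al. [8] introduced differential obliviousness and proved lower bounds for algorithms that treat records as indivisible. Coding can speed up external-memory sorting [20], so it matters that we make no such assumption. For offline oblivious RAM, general lower bounds would imply new circuit lower bounds [6].

Beimel, Nissim and Zaheri [3] studied sublinear algorithms with private access patterns. They proved a polynomial lower bound for testing bounded-degree graphs, where fast algorithms follow pointers stored in the data. Our tables contain no pointers. Blocki et al. [5] showed that privacy and sublinear time can conflict even when accesses are hidden. Sasy and Ohrimenko [25] gave oblivious algorithms that keep a sample secret by processing the whole database. The curator's algorithm in §4.2 is the known method of secret subsampling [9, 16]. The lower bounds in §4.2 and §4.3 build on fingerprinting [7, 14, 26], in the score form of Cai, Wang and Zhang [10].

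## 2 Preliminaries

### 2.1 Trusted Processors and Memory Accesses

External memory is an array of $2^w$ cells, each holding a word of $w$ bits. An *access* reads one cell and may overwrite it. The adversary sees the address but not the content. The cost of an algorithm is its expected number of accesses.

Computation inside the processor is free. In our lower bounds, the processor also has free use of an unlimited, secret, read-only random tape. Cells may hold arbitrary functions of the data.

We write $\log$ for the base-two logarithm and $C$ for a sufficiently large constant.

### 2.2 Standard Tools

Two random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\Pr[X\in O]\le e^\epsilon\Pr[X'\in O]+\delta$ for every event $O$, and the same holds with $X$ and $X'$ exchanged. Two databases are *neighbors* if they have the same size and differ in one record. An algorithm is $(\epsilon,\delta)$-DP if its outputs on neighbors are $(\epsilon,\delta)$-close.

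We use the Laplace, Gaussian and exponential mechanisms, and adaptive composition [12]. We also use three further facts.

- **Advanced composition** [12]. The composition of $d$ algorithms, each $\epsilon_0$-DP, is $\big(\epsilon_0\sqrt{2d\ln(1/\delta)}+d\epsilon_0(e^{\epsilon_0}-1),\,\delta\big)$-DP.
- **Secret sampling** [17]. If $\epsilon_0\le1$, running an $\epsilon_0$-DP algorithm on a secret uniform sample of $t$ out of $n$ records is $(2\epsilon_0t/n)$-DP.
- **Limited independence** [4]. Let $k\ge4$ be even, and let $X$ be a sum of $k$-wise independent $[0,1]$-valued variables with mean $\mu$. Then $\Pr[|X-\mu|\ge A]\le 8\big((k\mu+k^2)/A^2\big)^{k/2}$.

## 3 Oblivious Differential Privacy and Its Cost

The *view* of an execution consists of its outputs and its sequence of accessed addresses.

**Definition 3.1** ([1])**.** An algorithm is $(\epsilon,\delta)$-ODP if its views on any two neighboring databases are $(\epsilon,\delta)$-close.

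We compare ODP algorithms with *curator algorithms*. These have the same cost measure, but only their outputs must be DP. There are two ways in which the data can reach the processor.

**Growing databases.** Records are handed to the processor one at a time. A query may come after any insertion, and it must be answered at once. Neighboring inputs have the same queries and differ in one inserted record. The collector delivers the operations, so it knows which accesses belong to which operation. Our lower bound limits only the private memory carried from one operation to the next.

**Static tables.** The database is a matrix $x\in\{0,1\}^{n\times d}$ with one row per user. Each entry starts in its own cell, at a known address. Our lower bounds place no limit on private memory in this setting. Packing $w$ entries into each cell would weaken them by at most a factor of $w$.

*Remark.* Queries are public throughout, since the analyst is the adversary. Only the records need protection.

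## 4 Tight Bounds for Obliviously Differentially Private Algorithms

### 4.1 Cohort Counts in a Growing Database

A record is a pair $(z,v)$ with a key $z\in\{1,\dots,2n\}$ and attributes $v\in\{0,1\}^b$. The key might be a location or a web page. A *cohort query* $(S,j)$ consists of a set $S$ of $g$ keys and an index $j\le b$. It asks for the number of records inserted so far with $z\in S$ and $v_j=1$.

An algorithm has *insertion cost* $t$ if every sequence of $n$ insertions costs at most $tn$. It has *error* $\eta$ if, for every fixed sequence of at most $n$ insertions followed by one query, its answer is within $\eta$ of the count with probability at least $1/2$.

**Theorem 4.1.** *Let $w\ge\log n$, $\delta\le1/100$ and $g\ge25(2\eta+1)^2$. Let $M\ge\max\{g,w,e^\epsilon\}$ be an integer. Consider an $(\epsilon,\delta)$-ODP algorithm for cohort queries with error $\eta$, private memory of $M$ words, and query cost at most $M$ on every input. Its insertion cost satisfies*
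$$
t\ \ge\ \frac{b}{7200\,w}\left(\frac{\log n}{\log(200M^3)}-2\right).
$$

**Theorem 4.2.** *Let $b,w=\Theta(\log n)$, with $w\ge2\log n$.*

*(a) There is an $\epsilon$-DP curator algorithm with error $1/\epsilon$, insertion cost $O(1)$, query cost $O(g\log n)$, and $O(g+\log n)$ words of private memory.*

*(b) If $Cg^2\log^6n\le M\le n$, there is an $(\epsilon,1/n^2)$-ODP algorithm with error $1/\epsilon$, query cost and private memory at most $M$, and insertion cost $O(\log n/\log M)$.*

For constant $\epsilon$, $g\ge25(2/\epsilon+1)^2$ and $Cg^2\log^6 n\le M\le n^{1/10}$, the optimal insertion cost is therefore $\Theta(\log n/\log M)$. The access pattern in part (b) does not depend on the records at all. So in this range, allowing the pattern to leak in a differentially private way gains nothing asymptotically. Neither does raising the error from $1/\epsilon$ to nearly $\sqrt g/10$.

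We first prove the lower bound. Put
$$
r=200M^2,\qquad K=gr,\qquad L=\lfloor\log_Kn\rfloor .
$$
We may assume $L\ge2$, since otherwise the bound is trivial. Cover the first $K^L\lfloor n/K^L\rfloor\ge n/2$ insertions by complete $K$-ary trees of height $L$. Each node $u$ is an interval of $|u|$ insertions.

Choose $z_0,z_1,\dots,z_n$ as a uniformly random sequence of distinct keys, and choose $v_1,\dots,v_n$ independently and uniformly. Insert $(z_1,v_1),\dots,(z_n,v_n)$. The key $z_0$ is a spare.

Fix a node $u$ of height at least two, and call its $K$ children *windows*. Let $A(u)$ be the number of accesses made during $u$. Let $B(u)$ be the number of those accesses for which the previous access to the same cell was in a different window of $u$. We will show that $A(u)$ and $B(u)$ cannot both be small.

Consider asking the following query immediately after $u$. Divide $u$ into $g$ segments of $r$ windows each. Pick a uniform position $s_a$ in segment $a$, independently for $a=1,\dots,g$, and pick $j\le b$ uniformly. The query is
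$$
\big(\{z_{s_1},\dots,z_{s_g}\},\ j\big).
$$
Write $s=(s_1,\dots,s_g)$, and let $k_a$ be the window containing $s_a$. The windows $k_1,\dots,k_g$ are distinct. The execution of the insertions is independent of $(s,j)$.

Say that the query *touches* a window if it accesses a cell whose last access before the query was in that window. This event can be read off the view. The next lemma is our only use of privacy.

**Lemma 4.1.** *For each $a$, the query touches window $k_a$ with probability at most $1/200+\delta$.*

*Proof.* Change the key of record $s_a$ to $z_0$, and keep the query as it is. This gives a neighboring input.

Let $z'$ be the sequence $z$ with $z_0$ and $z_{s_a}$ exchanged. It is again uniform, and it is independent of $s$. The new input has keys $z'_1,z'_2,\dots$, and its query set is $\{z'_0\}\cup\{z'_{s_{a'}}:a'\ne a\}$. Hence the new input and its query are independent of $s_a$.

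On the new input, the query touches at most $M$ windows in expectation, while $k_a$ is independent and uniform among $r$ windows. So it touches $k_a$ with probability at most $M/r$. Apply Definition 3.1 for each fixed $(z,v,s,j)$ and average. The probability on the original input is at most $e^\epsilon M/r+\delta\le1/200+\delta$. ∎

Next we describe the information that leaves the windows. Let $Z$ consist of the random tape, all keys, and the attributes inserted before $u$. It determines the private and external memory at the start of $u$. Let $V_k$ be the attributes inserted in window $k$, and let $V=(V_1,\dots,V_K)$. Define $\Gamma=(\sigma,\mathcal T,f)$ as follows.

1. The list $\sigma=(\sigma_1,\dots,\sigma_K)$ gives the private memory at the end of each window. The initial state $\sigma_0$ is determined by $Z$.
2. The set $\mathcal T$ records hand-overs of cells. Suppose windows $k<k'$ both access cell $c$ and no window between them does. Then $\mathcal T$ has an entry $(c,k,k',y)$, where $y$ is the content of $c$ after window $k$. Thus $|\mathcal T|=B(u)$.
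3. The map $f$ assigns a window to each of the $2^w$ cells. A cell accessed during $u$ is assigned the first window that accesses it. Every other cell is assigned an independent uniform window.

The map $f$ is needed because a window also learns something when it finds that earlier windows have *not* used a cell.

The entries of $\mathcal T$ for a cell $c$ link an increasing sequence of windows, which we call the *chain* of $c$. The chain starts at $f(c)$. Define the *owner* of $c$ to be the last window of its chain, or $f(c)$ if $c$ does not occur in $\mathcal T$.

**Lemma 4.2.** *Conditioned on $(Z,\Gamma)$, the blocks $V_1,\dots,V_K$ are independent. Moreover, the content of each cell at the end of $u$ is a function of its owner's block.*

*Proof.* Fix $Z$ and a value $\gamma=(\sigma,\mathcal T,f)$ of positive probability. For any value of $V_k$, define the *local run* of window $k$ as follows. Start from $\sigma_{k-1}$. On the first access to a cell $c$, take its content from the entry of $\mathcal T$ that hands $c$ to $k$, if there is one. Otherwise call $c$ *new*, and use its content at the start of $u$.

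The local run *passes* if:

- every new cell $c$ has $f(c)=k$;
- it accesses every cell whose chain contains $k$, and leaves in it the content recorded in the hand-over from $k$, if there is one;
- it ends in state $\sigma_k$.

We claim that $V$ can produce $\gamma$ if and only if all $K$ local runs pass. The forward direction follows from the definitions.

Conversely, suppose all the runs pass. Then run $k$ accesses a cell occurring in $\mathcal T$ exactly when $k$ is on its chain. It accesses any other cell $c$ only if $k=f(c)$. Assume inductively that the real execution agrees with the local runs before window $k$, and consider the first access of run $k$ to a cell $c$.

- If $c$ is handed to $k$, then the preceding window on its chain was the last to access it, and left the recorded content.
- If $c$ is new, then $f(c)=k$, so no earlier window accessed it.

In both cases the local run uses the true content. So the real execution agrees with all the local runs. It produces $\sigma$ and $\mathcal T$, and it agrees with $f$ on the accessed cells. This proves the claim.

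Let $n_k$ be the number of new cells in run $k$, which is a function of $V_k$ and $\gamma$. When all runs pass, exactly $\sum_kn_k$ cells are accessed during $u$. Therefore
$$
\Pr[\Gamma=\gamma\mid Z,V]=K^{-2^w}\prod_{k=1}^K K^{n_k}\,\mathbf 1[\text{run }k\text{ passes}].
$$
This likelihood is a product over windows, and so is the prior of $V$. Hence the posterior is a product.

Finally, a cell ends with the content left by its owner's local run. If that run does not access the cell, then no window does, and it keeps its initial content. ∎

**Lemma 4.3.** $I(V;\Gamma\mid Z)>b|u|/300$.

*Proof.* Suppose not. The keys are distinct, so the true count is $\sum_aX_a$, where $X_a$ is bit $j$ of $v_{s_a}$.

Call $a$ *biased* if $\Pr[X_a=1\mid Z,\Gamma,s,j]\notin[1/4,3/4]$. Such a bit has entropy less than $5/6$. By subadditivity of entropy,
$$
\sum_{i\in u}\sum_{j'\le b}\big(1-H(v_{i,j'}\mid Z,\Gamma)\big)\le I(V;\Gamma\mid Z)\le \frac{b|u|}{300}.
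$$
For a uniform $a$, the pair $(s_a,j)$ is uniform and independent of $(Z,V,\Gamma)$. So the expected fraction of biased indices is at most $6/300=1/50$.

Call $a$ *consulted* if the query accesses a cell owned by $k_a$. If that cell was accessed during $u$, then the query touches $k_a$. All other cells have uniform owners that are independent of the execution. By Lemma 4.1,
$$
\Pr[a\text{ is consulted}]\le\frac1{200}+\delta+\frac MK\le\frac1{50}.
$$

Call $a$ *good* if it is neither biased nor consulted. By Markov's inequality, at least $g/2$ indices are good except with probability $2/25$.

Now condition on $(Z,\Gamma,s,j)$. The query starts from the known state $\sigma_K$. By Lemma 4.2, it is a decision tree in which each step evaluates a function of one of the independent blocks $V_k$. Condition further on its leaf. This fixes the answer and the set of good indices. The blocks remain independent, and a block that was not evaluated keeps its distribution. Thus the good $X_a$ are independent bits with means in $[1/4,3/4]$, and they are independent of the other $X_a$.

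Each good bit can be generated by using a fair coin with probability $1/2$, and some other coin otherwise. Suppose there are $q\ge g/2$ good bits, and let $N\sim\mathrm{Bin}(q,1/2)$ be the number of fair coins used. A sum of $N$ fair coins takes any given value with probability at most $(N+1)^{-1/2}$. So the count takes any given value with probability at most
$$
\mathbb E\,(N+1)^{-1/2}\le\sqrt{\mathbb E\,\frac1{N+1}}\le\sqrt{\frac2{q+1}}\le\frac2{\sqrt g}.
$$
The answer is therefore within $\eta$ of the count with probability at most
$$
\frac2{25}+\frac{2(2\eta+1)}{\sqrt g}\le\frac{12}{25}<\frac12 .
$$
This contradicts the error guarantee. ∎

*Proof of Theorem 4.1.* We bound the information in $\Gamma$ from above.

- The list $\sigma$ takes $KMw$ bits.
- Since $K\le n\le2^w$, the set $\mathcal T$ has a prefix-free encoding of at most $5wB(u)+1$ bits.
- Given $Z$ and $V$, the map $f$ is fixed on at most $A(u)$ cells and uniform elsewhere. Its relative entropy from the uniform map is at most $A(u)\log K$. Hence $I(V;f\mid Z,\sigma,\mathcal T)\le\mathbb EA(u)\log K$.

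Since $g\ge25$ and $w\le M$, we have $KMw+1\le K^2/600\le b|u|/600$. Lemma 4.3 now gives
$$
\frac{b|u|}{600}\le5w\,\mathbb EB(u)+\mathbb EA(u)\log K .
$$
Both $A(u)$ and $B(u)$ depend only on the insertions. So these inequalities hold for all nodes at once, in the execution that has no query.

Sum them over all nodes of heights $2,\dots,L$. An access counts towards $A(u)$ for at most one node of each height. It counts towards $B(u)$ for at most one node in total, namely the lowest common ancestor of its insertion and the insertion that last accessed the cell. Since $L\log K\le\log n\le w$, we get
$$
\frac{(L-1)\,bn}{1200}\le5w\,tn+tn\,L\log K\le6w\,tn .
$$
The theorem follows because $K\le200M^3$. ∎

*Proof of Theorem 4.2.* (a) Give each key its own region of memory, holding $b$ counters and a buffer for $b$ records. An insertion appends to the buffer. When the buffer is full, it is added to the counters at cost $O(b)$ and emptied. A query reads $g$ regions and adds $\mathrm{Lap}(1/\epsilon)$ to the count.

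(b) We use a hashed buffer tree, in the spirit of [2], with padded buckets and a fixed schedule. Within a bucket, a key with fewer than $b$ records is stored as a list of them, and any other key is stored as $b$ counters. A key with $c$ records has *weight* $\min\{c,b\}$, and it takes $O(1)$ words per unit of weight.

Let $k=\Theta(\log n)$ be even, let $\beta=8kb$, and let $F$ be a power of two in $[\sqrt M/2,\sqrt M]$. Draw a $k$-wise independent hash function that maps keys to strings of base-$F$ digits.

1. Each completed aligned interval of $\beta F^i$ insertions has a *level-$i$ table* of $F^i$ buckets. A record goes to the bucket named by the first $i$ digits of its key's hash. Every bucket is padded to hold weight $2\beta$, and any excess is dropped.
2. Level-0 tables are assembled in private memory.
3. When $F$ sibling tables of level $i$ are complete, build their parent. For each $i$-digit prefix, read the $F$ buckets with that prefix, redistribute their contents by the next digit, and write $F$ buckets.
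4. To answer a query, cover the insertions so far by the private buffer and at most $F$ tables of each level. Read one bucket per table for each key in $S$. Add $\mathrm{Lap}(1/\epsilon)$ to the count.

There are $O(\log n/\log M)$ levels, and each costs $O(1)$ per insertion. The private memory is $O(\beta F+g)\le M$ words, and a query costs $O(gF\beta\log n)\le M$.

The weight sent to a bucket is a sum of $k$-wise independent terms in $[0,b]$, with mean at most $\beta$. By §2.2, it exceeds $2\beta$ with probability at most $8(9/64)^{k/2}$. So for a suitable $k$, some bucket overflows with probability at most $1/(2n^2)$.

The addresses depend only on the hash function, the number of insertions and the query. If neither of two neighboring inputs overflows under the chosen hash function, their views are $(\epsilon,0)$-close by the Laplace mechanism. This proves privacy. The noise is at most $1/\epsilon$ with probability $1-1/e$, which proves accuracy. ∎

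With noise $\mathrm{Lap}(2/\epsilon)$, both algorithms can answer any fixed sequence of queries on disjoint cohorts. A small privacy budget thus allows many queries, which is why the query cost matters.

**A single running count.** The lower bound also applies when there is no analyst. Consider a stream of $n$ records, each either an *exposure* $(z,v)$ or a *conversion* $(z,j)$. Call a key *matched* if its first exposure $(z,v)$ precedes its first conversion $(z,j)$ and $v_j=1$. The task is to release the number of matched keys after each record.

Changing one record changes at most four increments of this count. So for constant $\epsilon$, a curator achieves polylogarithmic error with $O(1)$ accesses per record, using a table indexed by key and the tree mechanism [11].

**Corollary 4.1.** *Let $b,w=\Theta(\log n)$ with $w\ge\log n$, let $\epsilon=O(1)$, and let $\delta\le1/100$. Suppose an $(\epsilon,\delta)$-ODP algorithm for this task has polylogarithmic private memory, and that each release has polylogarithmic error with probability at least $1/2$. If it processes every record with at most $t$ expected accesses, then $t=\Omega(\log n/\log\log n)$.*

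*Proof.* We may assume $t\le\log n$. Treat exposures as insertions. To answer $(S,j)$, feed in the $g$ conversions $(z,j)$ with $z\in S$, and return the last release. This costs at most $gt$. Apply Theorem 4.1 with $n-g$ insertions and polylogarithmic $g$ and $M$. ∎

### 4.2 Frequencies of All Attributes

We now turn to a static table $x\in\{0,1\}^{n\times d}$. Let $\mu_j$ be the mean of column $j$. For the rest of the paper we assume
$$
d\ge n,\qquad 0<\epsilon\le1,\qquad 0<\delta\le\frac1{32n}.
$$
We put $\Lambda=\ln(nd/\delta)$, and a tilde hides powers of $\Lambda$.

The task in this subsection is to estimate every $\mu_j$ to within $\alpha$, with probability at least $2/3$.

**Theorem 4.3.** *Let $\alpha\le1/8$ and $n\ge C\Lambda^{3/2}\sqrt d/(\epsilon\alpha)$. The optimal worst-case cost is $\tilde\Theta(d/\alpha^2)$ for $(\epsilon,\delta)$-DP curator algorithms. For $(\epsilon,\delta)$-ODP algorithms, it is*
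$$
\tilde\Theta\left(\frac d{\alpha^2}\cdot\frac d{\epsilon^2n}\right).
$$

At the smallest permitted $n$, an ODP algorithm must read $\tilde\Omega(nd)$ entries.

The lower bound rests on a lemma that we will use again in §4.3. Fix $p\in[1/4,3/4]^d$, and draw the entries $x_{ij}\sim\mathrm{Bernoulli}(p_j)$ independently. Fix an integer $t\le n$. Let $R_j$ be the first $t$ distinct rows accessed in column $j$, or all the accessed rows if there are fewer. Let $Y_j\in\{0,1\}$ be a function of the view that equals $1$ whenever more than $t$ entries of column $j$ are accessed. Then $y_j(p)=\mathbb EY_j$ is a polynomial in $p$. We write $\partial_j$ for $\partial/\partial p_j$.

**Lemma 4.4.** *(a) For every algorithm, $|\partial_jy_j|\le3\sqrt{\mathbb E|R_j|}$.*

*(b) For every $(\epsilon,\delta)$-ODP algorithm and all $\lambda_1,\dots,\lambda_d\ge0$,*
$$
\sum_j\lambda_j\,\partial_jy_j\ \le\ 3\epsilon\sqrt{n\sum_j\lambda_j^2\,\mathbb E|R_j|}\ +\ 8\delta n\sum_j\lambda_j .
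$$

*Proof.* Let $\xi_{ij}=(x_{ij}-p_j)/(p_j(1-p_j))$. It has mean zero, variance at most $16/3$, and absolute value at most $4$. Differentiating the product measure gives $\partial_jy_j=\sum_i\mathbb E[Y_j\xi_{ij}]$.

Fix the random tape, and suppose $i\notin R_j$. Either entry $(i,j)$ is never accessed, or it is first accessed after $t$ other entries of its column. In both cases, flipping $x_{ij}$ changes neither $R_j$ nor $Y_j$. So $Y_j\mathbf 1[i\notin R_j]$ does not depend on $x_{ij}$, and
$$
\partial_jy_j=\mathbb E\Big[Y_j\sum_{i\in R_j}\xi_{ij}\Big].\tag{1}
$$
Taken in order of access, the inner sum is a martingale. Its second moment is at most $\frac{16}3\mathbb E|R_j|$, so part (a) follows from Cauchy–Schwarz.

For part (b), let
$$
W_i=\sum_j\lambda_jY_j\mathbf 1[i\in R_j]\,\xi_{ij}.
$$
This is a function of the view and of row $i$, and it is bounded in absolute value by $G=4\sum_j\lambda_j$. Define $W_i'$ by the same formula and the same $\xi_{ij}$, but use the view of an execution in which row $i$ has been resampled. That view has the same distribution as the original one, and it is independent of the $\xi_{ij}$. Hence
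$$
\mathbb EW_i'=0,\qquad\mathbb E(W_i')^2\le\frac{16}3\sum_j\lambda_j^2\Pr[i\in R_j].
$$

Apply Definition 3.1 to the tails of the positive and negative parts, and integrate. This gives
$$
\mathbb EW_i^+\le e^\epsilon\,\mathbb E(W_i')^++\delta G,\qquad\mathbb EW_i^-\ge e^{-\epsilon}\,\mathbb E(W_i')^--\delta G .
$$
Both parts of $W_i'$ have mean $\mathbb E|W_i'|/2$. Therefore $\mathbb EW_i\le\sinh(\epsilon)\,\mathbb E|W_i'|+2\delta G$.

By (1), the left side of (b) equals $\sum_i\mathbb EW_i$. Sum over $i$, apply Cauchy–Schwarz, and use $\sqrt{16/3}\,\sinh\epsilon\le3\epsilon$. ∎

*Proof of Theorem 4.3.* **Lower bounds.** Suppose the algorithm has cost $T$. Take $t=n$, and let $Y_j$ indicate that the estimate of $\mu_j$ exceeds $1/2$. Draw the $p_j$ independently and uniformly from $[1/2-2\alpha,\,1/2+2\alpha]$.

The hypotheses imply $n\alpha^2\ge2$. By accuracy and Hoeffding's inequality, $y_j\ge0.64$ when $p_j$ is at the upper end of its interval, and $y_j\le0.36$ at the lower end. So the average of $\partial_jy_j$ is at least $1/(16\alpha)$.

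Averaging Lemma 4.4(a) over $p$ gives $d/(16\alpha)\le3\sqrt{dT}$. Thus $T=\Omega(d/\alpha^2)$ for every algorithm. For an ODP algorithm, part (b) with all $\lambda_j=1$ gives
$$
\frac d{16\alpha}\le3\epsilon\sqrt{nT}+8\delta nd\le3\epsilon\sqrt{nT}+\frac d{32\alpha}.
$$
Hence $T\ge d^2/(96^2\epsilon^2\alpha^2n)$.

**Curator algorithm.** For each column, secretly sample $q=\Theta(\Lambda/\alpha^2)$ rows, and release their mean plus $\mathrm{Lap}(\alpha/(8\Lambda))$. All estimates are within $\alpha$ with high probability. By secret sampling, each release is $\frac{16\Lambda}{\alpha n}$-DP. Advanced composition and the assumed bound on $n$ give $(\epsilon,\delta)$-DP.

**ODP algorithm.** Let $q=C'\Lambda^2d/(\epsilon^2\alpha^2n)$ for a large constant $C'$. The hypothesis ensures $q\le n$. Read each entry independently with probability $q/n$. For each column, add Gaussian noise to the sum of the entries read, and divide by $q$.

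The sample does not depend on the data. Except with probability $\delta/2$, it contains at most $2qd/n$ entries of any given row. Conditioned on such a sample, noise of standard deviation $O(\sqrt{\Lambda qd/n}/\epsilon)$ gives $(\epsilon,\delta/2)$-privacy for that row. So the algorithm is $(\epsilon,\delta)$-ODP.

With probability at least $1-1/(nd)$, every error is at most
$$
O\Big(\sqrt{\Lambda/q}+\frac\Lambda\epsilon\sqrt{\frac d{nq}}\Big)\le\alpha .
$$
The cost is $O(q)$ per column. ∎

### 4.3 The Heaviest Hitter

Let $\Delta_j=\max_k\mu_k-\mu_j$ be the gap of column $j$. The task is to output a column with $\Delta_j\le1/\sqrt n$, with probability at least $2/3$ on every table.

A column with a large gap can be dismissed after a few samples. Successive elimination [15] exploits this, and its cost up to logarithmic factors is
$$
Q(x)=\sum_j\min\{n,\Delta_j^{-2}\}.
$$

**Theorem 4.4.** *Let $\epsilon\ge C\Lambda/\sqrt n$, and put $\rho=\min\{n,\,d/(\epsilon^2n)\}$.*

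*(a) An $(\epsilon,\delta)$-DP curator algorithm solves the task at cost $\tilde O(Q(x))$ on every table $x$.*

*(b) An $(\epsilon,\delta)$-ODP algorithm solves it at cost $\tilde O(\rho\,Q(x))$ on every table $x$.*

*(c) Every $(\epsilon,\delta)$-ODP algorithm that solves it has cost $\tilde\Omega(\rho\,Q(x))$ on some table $x$.*

For $d=n^2$ and constant $\epsilon$, the proof gives a distribution of tables on which a curator reads $\tilde O(n^2)$ entries on average. On the same distribution, every ODP algorithm reads $\tilde\Omega(n^3)$ of the $n^3$ entries.

The idea is that a fast algorithm must abandon light columns and pursue heavy ones. These decisions are visible, and together they form a rough release of all $d$ frequencies.

*Proof of Theorem 4.4.* **Algorithms.** Suppose we can estimate any set of columns to within $\alpha$ at cost $O(\kappa/\alpha^2)$ per column, where $\kappa\ge1$. Proceed as follows.

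1. For $\alpha=1/2,1/4,\dots$, as long as $\kappa/\alpha^2\le n$, estimate all surviving columns. Discard those whose estimate is more than $3\alpha$ below the largest estimate.
2. Read the survivors in full. Output a survivor $j$ with probability proportional to $\exp(\epsilon n\mu_j/4)$.

There are at most $\log n$ rounds, and each has $\alpha\ge1/\sqrt n$. Suppose all estimates are accurate. Then every column with gap at most $1/\sqrt n$ survives, and a column is discarded in any round with $5\alpha<\Delta_j$. So column $j$ costs $O(\min\{n,\kappa/\Delta_j^2\})$, and the total cost is $O(\min\{n,\kappa\}\,Q(x))$. In step 2, the columns with gap above $1/\sqrt n$ have total probability at most $de^{-\epsilon\sqrt n/4}\le\delta/8$.

For (a), use sample means without noise. With $\kappa=O(\Lambda)$, all estimates are accurate except with probability $\delta/8$. On every table, the output is then within total variation distance $\delta/4$ of the exponential mechanism run on all $d$ columns. That mechanism is $(\epsilon/2)$-DP, so the algorithm is $(\epsilon,\delta)$-DP.

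For (b), use the ODP estimator of §4.2, with parameters $\epsilon/(2\log n)$ and $\delta/\log n$ in each round. Then $\kappa=\tilde O(d/(\epsilon^2n))$, and the estimator's condition $q\le n$ is the condition in step 1. The survivors are a function of the estimates, and step 2 scans them in a fixed order. Composition gives $(\epsilon,\delta)$-ODP.

In both cases, inaccurate estimates occur with probability $O(1/n)$. They add $\tilde O(d)$ to the expected cost, and $d\le Q(x)$.

**Lower bound.** Put
$$
\zeta=\sqrt{\frac{\ln(2nd)}n},\qquad t=\left\lfloor\min\left\{\frac1{(150\zeta)^2},\ \frac d{4\epsilon^2n\ln n}\right\}\right\rfloor .
$$
If $t=0$, then $\rho=O(\Lambda)$. In that case, place one all-ones column at a random position in a table of zeros. Finding it costs $\Omega(d)$, while $Q(x)\le2d$. From now on assume $t\ge1$, so that $t=\Omega(\rho/\Lambda)$ and $\zeta\le1/150$.

Draw $\theta_1,\dots,\theta_d$ independently with density $32\theta$ on $[0,1/4]$. Put $p_j=1/2-\theta_j$, and draw the table as in Lemma 4.4. For any $p$, Hoeffding's inequality gives $|\mu_j-p_j|\le\zeta$ for all $j$, except with probability $1/n^2$. Also, $\min_j\theta_j\le\zeta$ except with probability $(1-16\zeta^2)^d\le1/n$. When both events hold, $\Delta_j\ge\theta_j-3\zeta$. Therefore
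$$
\mathbb E\,Q(x)\le2d+d\left(n\Pr[\theta_1\le6\zeta]+\int_{6\zeta}^{1/4}\frac4{\theta^2}\,32\theta\,d\theta\right)=O(d\Lambda).
$$
It suffices to show that the expected cost on this distribution exceeds $td/10$. Suppose it does not.

Let $Y_j$ indicate that column $j$ is output, or that more than $t$ of its entries are accessed. For $|\theta|\le1/4$, let $\Phi(\theta)$ be the average over $j$ of $\mathbb EY_j$ when $\theta_j$ is set to $\theta$ and the other parameters are drawn as above. We locate two points at which $\Phi$ differs by a constant.

- If $\theta_j=-4\zeta$, then except with probability $1/n^2$, every other column has gap at least $2\zeta>1/\sqrt n$. Accuracy gives $\Phi(-4\zeta)\ge0.6$. Lemma 4.4(a) gives $|\Phi'|\le3\sqrt t$, so $\Phi(\zeta)\ge0.6-15\zeta\sqrt t\ge0.5$.

- By Markov's inequality, the mean of $\Phi$ under the density $32\theta$ is at most $1/10+1/d\le0.15$. The interval $[1/8,1/4]$ has probability $3/4$, so it contains a point $\theta^*$ with $\Phi(\theta^*)\le0.2$.

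For each $p$, apply Lemma 4.4(b) with the weights
$$
\lambda_j=\frac{\mathbf 1[\zeta\le\theta_j\le\theta^*]}{32\,\theta_j},
$$
and average over $p$. The weights cancel the density, so the left side becomes $d\,(\Phi(\zeta)-\Phi(\theta^*))\ge0.3\,d$. On the right side, we have
$$
|R_j|\le t,\qquad\mathbb E\lambda_j\le\frac14,\qquad\mathbb E\lambda_j^2=\frac{\ln(\theta^*/\zeta)}{32}\le\frac{\ln n}{64}.
$$
By Jensen's inequality and the choice of $t$,
$$
0.3\,d\ \le\ \frac38\,\epsilon\sqrt{ntd\ln n}+2\delta nd\ \le\ \frac{3d}{16}+\frac d{16}=0.25\,d .
$$
This is a contradiction. Hence some table $x$ has cost $\Omega(t/\Lambda)\cdot Q(x)=\tilde\Omega(\rho\,Q(x))$. ∎
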